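\documentclass[11pt,draftcls]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,mathrsfs,cite,enumerate}
\newcommand{\mb}{\mathbf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Feedback Can Enlarge the Capacity Region of Degraded Broadcast Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the degraded broadcast relay channel with common relay (BRC-CR), where one relay helps a source to reach two destinations and the outputs of the relay, the first destination and the second destination are physically degraded in this order. Feedback does not increase the capacity of a physically degraded relay channel or of a physically degraded broadcast channel. We show that this property is lost when the two are combined. For each of the five possible feedback links there are discrete memoryless degraded BRC-CRs, with growing alphabets, in which one bit per channel use on that link alone enlarges the capacity region by an arbitrarily large amount. The examples are built from a class of packet erasure channels. For this class the capacity region with feedback to the relay is found exactly. Without feedback, inner and outer bounds are derived that meet near the sum-rate boundary in a limit of large alphabets. Feedback to the relay can multiply the largest common rate compatible with the sum capacity by an arbitrarily large factor.
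\end{abstract}

\section{Introduction}
Physical degradedness is the standard condition under which feedback is useless in a memoryless network with one source. El Gamal \cite{ElGamal1978} proved this for the broadcast channel, and Cover and El Gamal \cite{Cover1979} for the relay channel. Liang and Veeravalli \cite{Liang2007} proved it for degraded relay broadcast channels in which the receivers themselves act as relays. Without degradedness, feedback does help broadcast channels \cite{Dueck1980,Shayevitz2013}, often even at a small rate \cite{WuWigger2016}. Feedback schemes for receivers that act as relays were given in \cite{Wu2016}.

A broadcast channel may also be helped by a separate relay node \cite{Kramer2005}. Behboodi and Piantanida \cite{BP2010,BP2013} studied the degraded broadcast relay channel with common relay (BRC-CR), in which the relay is stronger than both destinations. Their inner and outer bounds meet in the Gaussian case, whose capacity region was first found by Bhaskaran \cite{Bhaskaran2008}. Further bounds for the discrete case are due to Wang, Wu and Ma \cite{Wang2018}. In this network each destination sees a degraded relay channel, and the source and the relay together see a physically degraded broadcast channel. One would therefore expect feedback to be useless. We have not found the question raised for this model.

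In this paper we show that feedback can help. Any one feedback link suffices, and the gain from one bit per channel use has no bound that holds for all channels. The codes are elementary, and the main work is a converse without feedback that goes beyond the outer bounds of \cite{BP2010,Wang2018}. The channels use polynomial hashing in the manner of Wegman and Carter \cite{Wegman1981}. The converse uses conditionally independent copies, an idea taken from Zhang and Yeung \cite{Zhang1998} and from entropy proofs of inequalities of Sidorenko type \cite{Kopparty2011,Szegedy2014}. Section II gives the definitions and the results, which are proved in Sections III to V.

\section{Problem Definitions and Main Results}

\subsection{Problem Definition}
A discrete memoryless BRC-CR has source input $X$, relay input $X_1$, relay output $Z_1$ and destination outputs $Y_1,Y_2$, all on finite alphabets. Logarithms are to base two, and boldface letters denote sequences of length $n$.

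\begin{definition}[Degraded BRC-CR]
A BRC-CR is degraded if
\[
P(z_1,y_1,y_2|x,x_1)=P(z_1|x,x_1)\,P(y_1|z_1,x_1)\,P(y_2|y_1).
\]
\end{definition}
This factorization implies both Markov chains required in \cite{BP2010}. There are five feedback links:
\[
Y_1\to\text{relay},\quad Y_2\to\text{relay},\quad Y_1\to\text{source},\quad Y_2\to\text{source},\quad Z_1\to\text{source}.
\]

\begin{definition}[Code and capacity region]
The messages $W_0,W_1$ are independent and uniform. At time $i$ the source sends a function of $(W_0,W_1)$ and the relay sends a function of $Z_1^{i-1}$. If a feedback link is present, the node at its end may also use the corresponding output up to time $i-1$. Destination 1 decodes $(W_0,W_1)$ from $\mb Y_1$, and destination 2 decodes $W_0$ from $\mb Y_2$. The capacity region is the closure of the set of rate pairs $(R_0,R_1)$ for which the average error probability can be made to vanish. Its elements are called achievable. The region without feedback is denoted by $\mathscr C$.
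\end{definition}
All codes constructed below have zero error, so the results also hold for maximum error probability.

\subsection{The Gain from a Single Feedback Link}
\begin{theorem}\label{thm:main}
Fix $g>0$ and any one of the five feedback links. There are a degraded BRC-CR and rates $R_0,R_1\ge g$ such that:
\begin{enumerate}[(i)]
\item $(R_0,R_1)$ is achievable when only this link is present, even if it returns only a fixed binary function of each output symbol;
\item $(R_0-g,R_1-g)$ is not achievable without feedback.
\end{enumerate}
\end{theorem}

\subsection{Capacity Regions of a Class of Degraded BRC-CRs}
Fix integers $L\ge2$, $m\ge2$ and $1\le s\le t$, and put
\[
k=s+t,\qquad d=m^2-1,\qquad b=dt .
\]
A \emph{packet} is a pair $(u,v)\in\mathbb F_2^s\times\mathbb F_{2^t}$ and has $k$ bits. A \emph{key} is a vector $\beta\in\mathbb F_{2^t}^d$ and has $b$ bits. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_{2^t}\to\mathbb F_2^s$. The \emph{hash} of a packet under the key $\beta$ is
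\[
h_\beta(u,v)=u+\pi(\beta_1v+\beta_2v^2+\dots+\beta_dv^d).
\]

\begin{definition}[Hash channel]
The source input $X=(A,B)$ consists of $L$ packets $A=(A[1],\dots,A[L])$ and a key $B$. The relay input is one packet $X_1=K$. The channel draws $J$ uniformly from $\{1,\dots,L\}$ and erases packet $J$ at both destinations. If $A[-J]$ denotes the list of the other packets, the outputs are
\begin{equation}\label{eq:channel}
Z_1=(A,B),\qquad Y_1=\big(J,A[-J],B,K\big),\qquad Y_2=\big(J,A[-J],B,h_B(K)\big).
\end{equation}
\end{definition}
This channel is degraded. Apart from $J$, the outputs $Y_1$ and $Y_2$ have $C_1=b+Lk$ and $C_0=C_1-t$ bits, respectively. The results are stated in terms of two affine functions of the rate pair,
\[
\Gamma=C_1-R_0-R_1,\qquad \Lambda=\frac{L}{L-1}(C_0-R_0)-R_1 .
\]
Both vanish at the point $R^*=(b+Ls,\,Lt)$.

\begin{theorem}\label{thm:fb}
If at least one destination has a feedback link to the relay, then, whichever other links are present, the capacity region of the hash channel is
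\[
\mathscr C_{\rm FB}=\big\{(R_0\ge0,R_1\ge0):\ \Gamma\ge0,\ \Lambda\ge0\big\}.
\]
If the only link goes from one of the destinations to the source, then $(b+Ls,\,Lt-\lceil\log L\rceil)$ is achievable. In both cases it suffices to feed back $J$.
\end{theorem}

\begin{theorem}\label{thm:nofb}
Without feedback, the capacity region of the hash channel satisfies $\mathscr R_{\rm in}\subseteq\mathscr C\subseteq\mathscr R_{\rm out}$, where
\begin{align*}
\mathscr R_{\rm in}&=\big\{(R_0\ge0,R_1\ge0):\ \Gamma\ge0,\ \Lambda+(s/t)\Gamma\ge s\big\},\\
\mathscr R_{\rm out}&=\big\{(R_0\ge0,R_1\ge0):\ \Gamma\ge0,\ \Lambda+\alpha\Gamma\ge s-\epsilon\big\},
\end{align*}
and
\[
\mu=\frac{m^2}{(m-1)^2},\qquad \alpha=\mu\Big(1+\frac{2s}{t}\Big)-1,\qquad \epsilon=\frac{\mu s\big((m-1)s+3\log m\big)}{t}.
\]
\end{theorem}
In particular, $R^*\in\mathscr C_{\rm FB}\setminus\mathscr C$ whenever $\epsilon<s$. If $L$ and $s$ are fixed while $m\to\infty$ and $t/m\to\infty$, then $s/t$, $\alpha$ and $\epsilon$ tend to zero. The two bounds then meet in every strip $0\le\Gamma\le\Gamma_0$ of fixed width. There, removing the feedback turns the constraint $\Lambda\ge0$ into $\Lambda\ge s-o(1)$.

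\begin{corollary}
The sum capacity of the hash channel is $C_1$, with or without feedback. Let $\rho$ be the largest common rate among achievable pairs of sum $C_1$ without feedback, and let $\rho_{\rm FB}$ be the same quantity with feedback to the relay. Then
\[
\rho_{\rm FB}=b+Ls,\qquad b+s\le\rho\le b+s+(L-1)\epsilon .
\]
For $m=2$, $s=1$, $t\ge2$ and $L=t^2$, this gives $\rho_{\rm FB}=t^2+3t$ and $\rho\le19t+1$. Hence $\rho_{\rm FB}/\rho$ is unbounded over the class.
\end{corollary}
The corollary follows from the two theorems, because $\Lambda=(b+Ls-R_0)/(L-1)$ on the line $\Gamma=0$.

\emph{Main ideas for coding:} The common message selects the keys, and also the hashes of all packets under the key of the \emph{next} slot. With feedback the relay repeats the erased packet. Destination 1 then obtains the missing packet, and destination 2 obtains the missing hash. Without feedback, the usual substitute is to send the sum of the $L$ packets. This serves destination 1, and it would serve destination 2 if every $h_\beta$ were additive. The converse shows that for the present hash family, when $\epsilon<s$, no code of any block length provides a substitute.

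\emph{Comparison with earlier bounds:} The outer bound of \cite{BP2010} is the union over $P_{UXX_1}$ of the regions
\begin{gather*}
R_0\le I(U;Y_2),\qquad R_1\le\min\{I(X;Z_1|X_1,U),\,I(X,X_1;Y_1|U)\},\\
R_0+R_1\le\min\{I(X;Z_1|X_1),\,I(X,X_1;Y_1)\}.
\end{gather*}
Take independent uniform inputs, and let $U$ consist of $B$, $h_B(K)$ and the $u$-parts of the $L$ source packets. The three right-hand sides are then $b+Ls$, $Lt$ and $C_1$, so this bound contains $R^*$. The same choice, with a constant second auxiliary variable, places $R^*$ in the region conjectured in \cite{BP2010} and in the outer bound of \cite[Theorem 1]{Wang2018}. None of these regions can therefore detect the gain.

\section{Proof of Theorem \ref{thm:fb} and of the Inner Bound}

\subsection{Codes without Feedback}
Let the relay send $K_{i+1}=\sum_\ell A_i[\ell]$. Destination 1 recovers all keys and all packets of the first $n-1$ slots. Three rate pairs are obtained as $n\to\infty$.
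\begin{enumerate}[(i)]
\item If all keys and packets carry private data, we get $(0,C_1)$.
\item Let the common message select the keys and the values $h_{B_{i+1}}(K_{i+1})$. The source knows $B_{i+1}$ in advance, so it can produce the required value by adjusting the $u$-part of $A_i[L]$. The other $Lk-s$ bits of $A_i$ carry private data. We get $(b+s,\,Lk-s)$.
\item Let the $v$-parts of the packets in each slot sum to zero. Since $h_\beta(u,0)=u$, destination 2 learns $K_{i+1}$, and hence all packets. We get $(C_0,0)$.
\end{enumerate}
These points and the origin are the vertices of $\mathscr R_{\rm in}$. Time sharing gives $\mathscr R_{\rm in}\subseteq\mathscr C$.

\subsection{Codes with Feedback}\label{sec:code}
\textit{Encoding Part:} The common message consists of the keys $B_1,\dots,B_n$ and of symbols $w_i[\ell]\in\mathbb F_2^s$, for $i<n$ and $1\le\ell\le L$. The private message consists of symbols $v_i[\ell]\in\mathbb F_{2^t}$ with the same indices. The source sends the unique packet $A_i[\ell]$ whose $v$-part is $v_i[\ell]$ and which satisfies
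\[
h_{B_{i+1}}(A_i[\ell])=w_i[\ell].
\]
The relay learns $J_i$ by feedback and sends $K_{i+1}=A_i[J_i]$. Inputs left unspecified are zero.

\textit{Decoding Part:} After slot $i+1$, destination 1 has $B_{i+1}$ and all of $A_i$, so it knows every $w_i[\ell]$ and $v_i[\ell]$. Destination 2 computes $w_i[\ell]$ for $\ell\ne J_i$ from $A_i[\ell]$ and $B_{i+1}$, and it receives $h_{B_{i+1}}(K_{i+1})=w_i[J_i]$. Thus $R^*$ is achievable. The other nonzero vertices of $\mathscr C_{\rm FB}$ are $(0,C_1)$ and $(C_0,0)$, which were achieved above.

Suppose now that only the source learns $J_i$. It writes $J_i$ into $\lceil\log L\rceil$ of the $Lt$ private bits of slot $i+1$, where the relay reads it. The relay sends $K_{i+2}=A_i[J_i]$, and the packets of slot $i$ are prepared with the key $B_{i+2}$. This achieves $(b+Ls,\,Lt-\lceil\log L\rceil)$.

\subsection{Converse with Feedback}
The argument follows \cite{ElGamal1978,BP2010}. Let all five links be present. Since $\mb J$ is independent of the messages, Fano's inequality gives
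\[
n(R_0+R_1)-o(n)\le H(\mb Y_1|\mb J)\le nC_1,
\]
so $\Gamma\ge0$. Put $U_i=(W_0,Y_2^{i-1})$ and $\theta_i=H(A_i[-J_i],B_i|U_i,J_i)$. The index $J_i$ is independent of the messages, the past outputs and the current inputs taken together. Hence
\begin{equation}\label{eq:fb0}
nR_0-o(n)\le I(W_0;\mb Y_2)\le\sum_iI(U_i;Y_{2i}|J_i)\le nC_0-\sum_i\theta_i .
\end{equation}
The relay input $K_i$ is a function of $(X^{i-1},Y_1^{i-1})$. So $Y_{1i}$ is a function of $(X^i,Y_1^{i-1})$ and of the independent index $J_i$. Therefore
\begin{equation}\label{eq:fb1}
nR_1-o(n)\le I(W_1;\mb X,\mb Y_1|W_0)=\sum_iI(W_1;X_i|W_0,X^{i-1},Y_1^{i-1})\le\sum_iH(X_i|U_i).
\end{equation}
Han's inequality \cite{Han1978} states that $(L-1)H(A|V)\le\sum_{j=1}^LH(A[-j]|V)$ for every $V$. With $V=(U_i,B_i)$ it gives
\[
H(X_i|U_i)\le H(B_i|U_i)+\frac L{L-1}H(A_i[-J_i]\,|\,U_i,B_i,J_i)\le\frac{L}{L-1}\theta_i .
\]
Together with \eqref{eq:fb0} and \eqref{eq:fb1} this yields $\Lambda\ge0$, and Theorem \ref{thm:fb} is proved.

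\section{Proof of the Outer Bound in Theorem \ref{thm:nofb}}
We prove a slightly more general statement, which is used again in Section V.

\begin{proposition}\label{prop}
Let a finite random variable $W_0$ and the source sequence $\mb X$ have any joint distribution. Let $K_i=f_i(X^{i-1})$ for arbitrary functions $f_i$. Let $\mb J$ be i.i.d.\ uniform and independent of $(W_0,\mb X)$, and define the outputs by \eqref{eq:channel}. Then at the pair
\[
r_0=\tfrac1nI(W_0;\mb Y_2),\qquad r_1=\tfrac1nI(\mb X;\mb Y_1|W_0)
\]
we have $\Gamma\ge0$ and $\Lambda+\alpha\Gamma\ge s-\epsilon$.
\end{proposition}
For reliable codes without feedback, Fano's inequality gives $R_0\le r_0+o(1)$ and $R_1\le r_1+o(1)$. Since $\Gamma$ and $\Lambda$ decrease in both rates and $\alpha>0$, the proposition implies $\mathscr C\subseteq\mathscr R_{\rm out}$.

In the rest of this section, $\Gamma$ and $\Lambda$ are evaluated at $(r_0,r_1)$. The idea is the following. If $\Lambda$ is small, two parts of the source sequence are nearly independent given the common information. We can then combine $m$ versions of one part with $m$ versions of the other, and obtain $m^2$ sequences with the same keys and the same relay hashes. If $\Gamma$ is small, these sequences lead to nearly $m^2$ different relay inputs in a typical slot. Few keys give one hash to so many packets, and this costs more entropy than the code can spare.

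\subsection{Two Lemmas}
\begin{lemma}\label{lem:hash}
Every $h_\beta$ takes each of its values on exactly $2^t$ packets. For any set of $D$ distinct packets, with $1\le D\le m^2$, at most $2^{b-s(D-1)}$ keys make $h_\beta$ constant on the set.
\end{lemma}
\begin{IEEEproof}
For fixed $v$, the map $u\mapsto h_\beta(u,v)$ is a bijection. This proves the first claim, and also the second when two of the packets share their $v$-part. Suppose that the $v$-parts are distinct. Choose $\beta$ uniformly, and add an independent uniform constant term to the polynomial. The constant term does not affect whether the hashes agree. A uniform polynomial of degree at most $m^2-1$ has independent uniform values at $D\le m^2$ distinct points. The $D$ hashes are therefore independent and uniform, and they agree with probability $2^{-s(D-1)}$.
\end{IEEEproof}

The next lemma is a list form of Fano's inequality.
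\begin{lemma}\label{lem:list}
Suppose that $\Sigma$ determines a set of $2^t$ packets that contains $K$, and also a set $\mathcal E$ of fewer than $N$ packets. Then
\[
t\Pr\{K\in\mathcal E\}\le t-H(K|\Sigma)+\log N .
\]
\end{lemma}
\begin{IEEEproof}
Given $\Sigma$, assign weight $1/N$ to each element of $\mathcal E$ and weight $2^{-t}/N$ to each other possible value of $K$. The weights sum to at most one. Gibbs' inequality gives $H(K|\Sigma)\le\log N+t\Pr\{K\notin\mathcal E\}$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop}}
\textit{Step 1: Consequences of the rates.} Put
\[
n\theta=H(\mb Y_2|W_0,\mb J),\qquad n\kappa=H(\mb K|W_0,\mb Y_2).
\]
Both outputs are functions of $(\mb X,\mb J)$, and $\mb Y_1$ is equivalent to $(\mb Y_2,\mb K)$. Hence
\[
nr_0=H(\mb Y_2|\mb J)-n\theta\le n(C_0-\theta),\qquad nr_1=H(\mb Y_1|W_0,\mb J)=n(\theta+\kappa).
\]
Lemma \ref{lem:hash} gives $\kappa\le t$. It follows that
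\begin{equation}\label{eq:slack}
\Gamma\ge t-\kappa\ge0,\qquad \Lambda\ge\frac{\theta}{L-1}-\kappa ,
\end{equation}
and
\begin{equation}\label{eq:HX}
H(\mb X)\ge H(\mb Y_1|\mb J)\ge H(\mb Y_2|\mb J)+n\kappa=n(r_0+r_1)=n(C_1-\Gamma).
\end{equation}

\textit{Step 2: Two nearly independent parts.} Put $S_i=h_{B_i}(K_i)$ and $W=(W_0,\mb B,\mb S)$. Let $\Pi=(\Pi_1,\dots,\Pi_n)$ be i.i.d.\ uniform permutations of $\{1,\dots,L\}$, independent of $(W_0,\mb X)$, and realize the erasures as $J_i=\Pi_i(L)$. Since there is no feedback, $\Pi$ is independent of $(W,\mb X,\mb K)$. Split the source packets into the $L$ sequences
\[
\mb M_\ell=\big(A_i[\Pi_i(\ell)]\big)_{i=1}^n,\qquad \ell=1,\dots,L .
\]
For a fixed permutation $\sigma$, the sequence $(\Pi_i\circ\sigma)_i$ has the same law as $\Pi$ and determines $\Pi$. So, given $(W,\Pi)$, the entropy of any collection among $\mb K,\mb M_1,\dots,\mb M_L$ is unchanged when the $\mb M_\ell$ are relabelled. In particular, the numbers
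\[
e_\ell=\tfrac1nH(\mb M_\ell|W,\Pi,\mb M_1,\dots,\mb M_{\ell-1})
\]
are non-increasing in $\ell$, and
\begin{equation}\label{eq:theta}
\theta\ge\tfrac1nH(\mb Y_2|W,\Pi)=e_1+\dots+e_{L-1}\ge(L-1)e_{L-1}.
\end{equation}
Write
\[
\mb T=(\mb M_1,\dots,\mb M_{L-2}),\qquad \mb P=\mb M_{L-1},\qquad \mb Q=\mb M_L,\qquad \Omega=(W,\Pi,\mb T),
\]
where $\mb T$ is empty if $L=2$. The pair $(\Omega,\mb P)$ is equivalent to $(W_0,\mb Y_2,\Pi)$. Given $\mb J$, the variable $\Pi$ is independent of $(W_0,\mb Y_2,\mb K)$. This and the symmetry give
\begin{equation}\label{eq:K}
H(\mb K|\Omega,\mb P)=H(\mb K|\Omega,\mb Q)=n\kappa .
\end{equation}
The triple $(\Omega,\mb P,\mb Q)$ determines $\mb X$, and hence $\mb K$. Therefore
\begin{equation}\label{eq:PQ}
H(\mb Q|\Omega,\mb P)=H(\mb P|\Omega,\mb Q)=ne_L\ge n\kappa\ge n(t-\Gamma).
\end{equation}
By \eqref{eq:slack}, \eqref{eq:theta} and \eqref{eq:PQ},
\begin{equation}\label{eq:Delta}
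\Delta\doteq\tfrac1nI(\mb P;\mb Q|\Omega)=e_{L-1}-e_L\le\Lambda .
\end{equation}

\textit{Step 3: A grid of source sequences.} Put $\mb P_1=\mb P$ and $\mb Q_1=\mb Q$. Draw $\mb Q_2,\dots,\mb Q_m$ so that the entries of $\underline{\mb Q}=(\mb Q_1,\dots,\mb Q_m)$ are i.i.d.\ given $(\Omega,\mb P_1)$. Then draw $\mb P_2,\dots,\mb P_m$ so that the entries of $\underline{\mb P}=(\mb P_1,\dots,\mb P_m)$ are i.i.d.\ given $(\Omega,\underline{\mb Q})$. We write $\mb P_{-a}$ and $\mb Q_{-c}$ for these lists with one entry removed.

For every $a$, the triple $(\Omega,\mb P_a,\underline{\mb Q})$ has the law of $(\Omega,\mb P_1,\underline{\mb Q})$. Thus the $\mb Q_c$ are i.i.d.\ given $(\Omega,\mb P_a)$, and every $(\Omega,\mb P_a,\mb Q_c)$ has the law of $(\Omega,\mb P,\mb Q)$. Consequently
\begin{equation}\label{eq:grid}
I(\mb P_a;\mb Q_{-c}|\Omega,\mb Q_c)\le\sum_{c'\ne c}\big[H(\mb Q_{c'}|\Omega)-H(\mb Q_{c'}|\Omega,\mb P_a)\big]=n(m-1)\Delta .
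\end{equation}
Consider the source sequence with keys $\mb B$ and with packets assembled from $(\mb T,\mb P_a,\mb Q_c)$ according to $\Pi$. Let $\mb K^{ac}$ be the result of applying the relay functions $f_i$ to it. Then $(\Omega,\mb P_a,\mb Q_c,\mb K^{ac})$ has the law of $(\Omega,\mb P,\mb Q,\mb K)$. Since $\mb B$ and $\mb S$ are components of $\Omega$, with probability one
\begin{equation}\label{eq:same}
h_{B_i}(K_i^{ac})=S_i\qquad\text{for all }i,a,c .
\end{equation}

\textit{Step 4: Most relay inputs in the grid are distinct.} Let $\mathcal D_i=\{K_i^{ac}:1\le a,c\le m\}$ and $\bar D=\frac1n\sum_i\mathbb E|\mathcal D_i|$. Fix $(a,c)$. By \eqref{eq:same} and Lemma \ref{lem:hash}, $\Omega$ determines a set of $2^t$ packets that contains $K_i^{ac}$.

Let $p_1$ be the probability, averaged over $i$, that $K_i^{ac}=K_i^{ac'}$ for some $c'\ne c$. These $m-1$ other entries are determined by $\Sigma_1=(\Omega,\mb P_a,\mb Q_{-c})$. Conditional independence and \eqref{eq:K} give
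\[
\sum_iH(K_i^{ac}|\Sigma_1)\ge H(\mb K^{ac}|\Sigma_1)=H(\mb K^{ac}|\Omega,\mb P_a)=n\kappa .
\]
By Lemma \ref{lem:list} with $N=m$ and by \eqref{eq:slack}, we have $tp_1\le\Gamma+\log m$.

Let $p_2$ be the probability, averaged over $i$, that $K_i^{ac}=K_i^{a'c'}$ for some $a'\ne a$ and some $c'$. These $m^2-m$ entries are determined by $\Sigma_2=(\Omega,\underline{\mb Q},\mb P_{-a})$. Conditional independence, \eqref{eq:K} and \eqref{eq:grid} give
\[
H(\mb K^{ac}|\Sigma_2)=H(\mb K^{ac}|\Omega,\underline{\mb Q})\ge H(\mb K^{ac}|\Omega,\mb Q_c)-I(\mb P_a;\mb Q_{-c}|\Omega,\mb Q_c)\ge n\kappa-n(m-1)\Delta .
\]
By Lemma \ref{lem:list} with $N=m^2$, we have $tp_2\le\Gamma+(m-1)\Delta+2\log m$.

The size of $\mathcal D_i$ is at least the number of entries that differ from all other entries. Hence
\begin{equation}\label{eq:D}
\bar D\ge m^2(1-\gamma),\qquad\text{where}\quad \gamma=\frac{2\Gamma+(m-1)\Delta+3\log m}{t}.
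\end{equation}

\textit{Step 5: The entropy of the grid.} Put $\Xi=(\mb T,\underline{\mb P},\underline{\mb Q})$. We estimate $H(\mb B,\Xi|\Pi)$ in two ways. First, by the chain rule and because conditioning reduces entropy,
\begin{align*}
H(\mb B,\Xi|\Pi)&\ge H(\mb B,\mb T,\mb P_1,\mb Q_1|\Pi)+H(\mb Q_{-1}|\Omega,\mb P_1,\mb Q_1)+H(\mb P_{-1}|\Omega,\mb P_1,\underline{\mb Q})\\
&=H(\mb X)+(m-1)H(\mb Q|\Omega,\mb P)+(m-1)H(\mb P_1|\Omega,\underline{\mb Q}).
\end{align*}
By \eqref{eq:PQ} and \eqref{eq:grid}, the last entropy is at least $n(t-\Gamma)-n(m-1)\Delta$. With \eqref{eq:HX} and \eqref{eq:PQ} we obtain
\begin{equation}\label{eq:lower}
\tfrac1nH(\mb B,\Xi|\Pi)\ge C_1+2(m-1)t-(2m-1)\Gamma-(m-1)^2\Delta .
\end{equation}
For the second estimate, reveal $\Xi$ first and then the keys in time order. The variable $\Xi$ consists of $n(L+2m-2)$ packets. Since the relay is strictly causal, $\mathcal D_i$ is a function of $(\Pi,\Xi,B^{i-1})$. By \eqref{eq:same}, $h_{B_i}$ is constant on $\mathcal D_i$. Lemma \ref{lem:hash} therefore gives
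\[
H(B_i|\Pi,\Xi,B^{i-1})\le b-s\big(\mathbb E|\mathcal D_i|-1\big).
\]
Summing over $i$,
\begin{equation}\label{eq:upper}
\tfrac1nH(\mb B,\Xi|\Pi)\le C_1+2(m-1)k-s(\bar D-1).
\end{equation}

\textit{Step 6: Conclusion.} Combine \eqref{eq:D}, \eqref{eq:lower} and \eqref{eq:upper}. Using $k-t=s$ and $m^2-1-2(m-1)=(m-1)^2$, we get
\[
(m-1)^2(s-\Delta)\le(2m-1)\Gamma+m^2s\gamma ,
\]
that is, $s-\Delta\le(\mu-1)\Gamma+\mu s\gamma$. If $\Delta<s$, then $\mu s\gamma\le(2\mu s/t)\Gamma+\epsilon$, and so
\[
\Delta+\alpha\Gamma\ge s-\epsilon .
\]
If $\Delta\ge s$, this inequality holds because $\Gamma\ge0$. Finally, $\Lambda\ge\Delta$ by \eqref{eq:Delta}. This proves Proposition \ref{prop} and Theorem \ref{thm:nofb}.

\section{Proof of Theorem \ref{thm:main}}
Take $L=m=2$ and $t=8s$, with an integer $s>44g+69$. Then $J$ is one bit, and
\[
k=9s,\quad C_0=34s,\quad C_1=42s,\quad R^*=(26s,16s),\quad \alpha=4,\quad \epsilon=\frac{s+3}2 .
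\]
The second inequality of Proposition \ref{prop} becomes
\begin{equation}\label{eq:star}
6(26s-r_0)+5(16s-r_1)\ge\frac{s-3}{2}.
\end{equation}

\subsection{The Four Links from the Destinations}
By Theorem \ref{thm:fb}, the pair $(26s,16s-1)$ is achievable on the hash channel if any one of these links returns $J$. If $(26s-g,16s-1-g)$ were achievable without feedback, it would satisfy \eqref{eq:star} by Theorem \ref{thm:nofb}. This would give $s\le22g+13$, contrary to the choice of $s$.

\subsection{The Link from the Relay to the Source}
In the hash channel $Z_1=X$, so this link carries nothing new. We modify the channel so that the relay sees the erasures and the source must predict the relay input. The source now sends $(A,B,\hat K)$, where $\hat K$ is one more packet, and we keep the notation $X=(A,B)$. If $\hat K=K$, the relay receives $\tilde Z_1=(J,A,B)$, and the destination outputs $\tilde Y_1,\tilde Y_2$ are those of \eqref{eq:channel}. If $\hat K\ne K$, all three outputs equal a special symbol $*$. The modified channel is degraded, since $\tilde Y_1$ is a function of $(\tilde Z_1,K)$ and $\tilde Y_2$ is a function of $\tilde Y_1$.

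If the relay returns $J$ to the source, both nodes can run the first code of Section \ref{sec:code} with $\hat K_i=K_i$. So $(26s,16s)$ is achievable.

Suppose that $(26s-g,16s-g)$ is achievable without feedback, and take a reliable sequence of codes whose rates tend to this pair. Then $(\mb X,\hat{\mb K})$ is a function of the messages, and $\mb J$ is independent of them. Let $F_i$ be the indicator of the event $\hat K_i\ne K_i$, and put $\phi=\frac1n\sum_i\mathbb EF_i$. Fano's inequality gives
\[
42s-2g-o(1)\le\tfrac1nH(\tilde{\mb Y}_1|\mb J)\le1+42s(1-\phi).
\]
Thus $42s\phi\le2g+1+o(1)$, and $k\phi\le g+1$ for large $n$.

Choose a sequence $\mb j^*$ with $\mathbb E[\sum_iF_i\,|\,\mb J=\mb j^*]\le n\phi$. Run the code on the actual messages, but with erasures $\mb j^*$, and let $\mb F^*$ be the sequence of indicators in that run. Define
\[
G=\big(\mb F^*,(\hat K_i)_{i:F_i^*=1}\big).
\]
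This is a function of the messages, and $H(G)\le n(1+k\phi)\le n(g+2)$.

Given $G$, the packet $\hat K_i$ is a function of $X^{i-1}$. Indeed, if $F_i^*=1$, it is listed in $G$. If $F_i^*=0$, it equals the relay input in the run with $\mb j^*$, and the past relay outputs in that run are determined by $\mb j^*$, $\mb F^*$ and $X^{i-1}$.

Define $\mb Y_1,\mb Y_2$ by \eqref{eq:channel} from $\mb X$, $\hat{\mb K}$ and the actual $\mb J$. Proposition \ref{prop} applies conditionally on each value of $G$. By averaging, \eqref{eq:star} holds for
\[
r_0=\tfrac1nI(W_0;\mb Y_2|G),\qquad r_1=\tfrac1nI(\mb X;\mb Y_1|W_0,G).
\]
For $j=1,2$, the true output $\tilde{\mb Y}_j$ is a function of $(\mb Y_j,\mb F)$. Also, $\mb Y_1$ is a function of $(\mb X,G,\mb J)$. Hence
\begin{align*}
I(W_0;\tilde{\mb Y}_2)&\le H(G)+I(W_0;\mb Y_2|G)+H(\mb F)\le n(r_0+g+3),\\
I(W_1;\tilde{\mb Y}_1|W_0)&\le H(G)+I(W_1;\mb Y_1|W_0,G)+H(\mb F)\le n(r_1+g+3).
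\end{align*}
By Fano's inequality, $26s-r_0$ and $16s-r_1$ are both at most $2g+3+o(1)$. Now \eqref{eq:star} gives $11(2g+3)\ge(s-3)/2$, that is, $s\le44g+69$. This contradicts the choice of $s$ and completes the proof.

\section{Summary and Discussions}
The theorems that feedback is useless for physically degraded relay and broadcast channels do not extend to the degraded BRC-CR. On a suitable channel, any one feedback link of one bit per use gives an arbitrarily large gain. For the hash channels, the capacity region with feedback to the relay has been determined exactly, and the region without feedback asymptotically near the sum-rate boundary. Neither single-user capacity changes. Feedback helps because the relay must repair an erasure for two destinations at once, and the nonlinear hash prevents it from doing so at full rate without knowing which packet was lost.

The examples have large alphabets, and the gain proved in Theorem \ref{thm:main} is a small fraction of the sum capacity. We have not determined the smallest alphabets for which feedback helps, or the feedback capacity region of the general degraded BRC-CR.

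\end{document}
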